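# Jamming of infeasible primal–dual interior point methods on convex *QCQPs*, and a step cap that prevents it

Claude

*Autonomous unpublished manuscript*

**Abstract** Infeasible primal–dual interior-point methods are known to jam on nonconvex problems: the step lengths become summable and the iterates stall at an infeasible point. We show that this also happens on convex quadratically constrained quadratic programs (*QCQPs*). The method considered takes Newton steps on the perturbed Karush–Kuhn–Tucker (*KKT*) system. Its common primal–dual step length is given by the fraction-to-the-boundary rule and an Armijo search on the residual norm. For every barrier parameter and every step fraction sufficiently close to one, we construct a strictly feasible convex *QCQP* with a strongly convex objective, together with a starting point, such that the iterates stay bounded and the primal iterates converge to a point violating every constraint. We then show that jamming disappears, for every step fraction, if no slack or multiplier may more than double in one step. The capped method converges to the central point from any positive start on every strictly feasible $C^2$ convex program that either has a strongly convex objective or is a *QCQP* whose constraints have bounded level sets. On infeasible problems of these types, with bounded level sets and a positive initial primal residual, its multipliers yield a certificate of infeasibility.

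**Keywords** Quadratically constrained quadratic programming, Infeasible methods, Primal–dual methods, Newton directions, Fraction-to-the-boundary rule, Jamming, Global convergence.

**AMS 2020 subject classifications** 90C51, 90C25, 90C20

## 1. Introduction

Interior-point methods for nonlinear programming go back to the barrier theory of Fiacco and McCormick [9]. Their modern primal–dual form adds slack variables, applies Newton's method to the perturbed *KKT* system, and moves a fixed fraction of the way to the boundary of the positive orthant. The constraints need not hold at the starting point.

Selamat, Laouar and Brahimi [16] recently combined this iteration with the kernel functions of [2, 14] for convex *QCQPs*. Their aim is a method that works from an arbitrary starting point and recognizes infeasible problems. This raises a question that precedes any complexity bound: is convexity enough to make the iteration converge?

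Without convexity the answer is negative. Wächter and Biegler [17] gave a well-posed nonconvex problem on which a large class of line-search interior methods stalls at an infeasible point. The phenomenon, called *jamming*, was studied further in [3, 5]. For convex problems, failures are known for affine scaling methods, which have no centering term [12, 13], and for a method with an added corrector direction [6].

The known positive results control the step by additional means. Anstreicher and Vial [1] use a merit function designed for convex programs. El-Bakry, Tapia, Tsuchiya and Zhang [8] supplement a search on the residual norm with centrality conditions, and Ralph and Wright [15] use a neighborhood of the central path. Step rules that depend only on the distance to the boundary were analyzed for linear programming by Kojima, Megiddo and Mizuno [11]. To our knowledge, it has not been shown that the centered Newton iteration, with the usual ratio test and a search on the residual norm, can jam on a convex problem.

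We consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

where $f$ and the $g_i$ are convex and $C^2$. Problem (P) is a convex *QCQP* when these functions are quadratic. We then write $Q_i=\nabla^2g_i$.

Our contributions are the following.

- **Jamming on a convex problem (Theorem 1).** For every step fraction $\eta$ close enough to one, the method jams on a strictly feasible *QCQP* with a strongly convex objective, five constraints and at most fifteen variables. The Armijo test accepts every trial step. The threshold for $\eta$ is not explicit, and the starting point is specially chosen near the boundary.
- **A remedy (Theorem 2).** Suppose that no slack or multiplier may more than double in one step. Then the method converges from every positive start, for every $\eta\in(0,1)$, on strictly feasible problems that have a strongly convex objective or are *QCQPs* with bounded constraint level sets. It uses no neighborhood and no barrier merit function.
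- **Infeasible problems (Theorem 2).** In the same classes, with bounded level sets and a positive initial primal residual, the capped method produces a certificate of infeasibility and a point of least weighted violation.
- **The feasible variant (Proposition 1).** By a simpler mechanism, the primal–dual algorithm of Boyd and Vandenberghe [4] jams on a disk from an open set of starting points.

Section 2 describes the method. Section 3 constructs a periodic solution of a limiting form of the Newton equations. Section 4 proves the two theorems, Section 5 treats the feasible variant, and Section 6 concludes.

## 2. Solving convex *QCQP* by infeasible Newton steps

### Regularity assumptions

Let $e$ be the vector of ones. We refer to three conditions.

- **(A1)** Either (a) $f$ is strongly convex, or (b) problem (P) is a convex *QCQP* and (A3) holds.
- **(A2)** There is a point $\tilde x$ with $g(\tilde x)<0$.
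- **(A3)** The set $\{x: g(x)\le ce\}$ is bounded for every $c\in\mathbb R$.

### 2.1. The Newton direction

Let $\mathcal L(x,\lambda)=f(x)+\lambda^\top g(x)$ and fix $\mu>0$. For $z=(x,\lambda,s)$ with $\lambda,s>0$, put $\Lambda=\operatorname{diag}(\lambda)$, $S=\operatorname{diag}(s)$, $t_i=\lambda_is_i$ and

$$F_\mu(z)=(r_{\rm d},\ r_{\rm p},\ \Lambda s-\mu e),\qquad r_{\rm d}=\nabla_x\mathcal L(x,\lambda),\qquad r_{\rm p}=g(x)+s.$$

With $W=\nabla^2_{xx}\mathcal L(x,\lambda)$ and $J$ the Jacobian of $g$, the Newton direction solves

$$W\Delta x+J^\top\Delta\lambda=-r_{\rm d},\qquad J\Delta x+\Delta s=-r_{\rm p},\qquad S\Delta\lambda+\Lambda\Delta s=\mu e-\Lambda s. \tag{1}$$

Under (A1), the matrix $W+J^\top\Lambda S^{-1}J$ is positive definite. This is clear in case (a). In case (b), a null vector would give a line along which $g$ is constant, contradicting (A3). Hence (1) has a unique solution.

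For the same reason, the barrier function $f-\mu\sum_i\log(-g_i)$ is strictly convex. Therefore $F_\mu$ has at most one zero with $\lambda,s>0$, called the *central point*.

### 2.2. Algorithmic framework

**Algorithm 1** Newton iteration for a fixed barrier parameter

*Input:* $\mu>0$, step fraction $\eta\in(0,1)$, Armijo constant $\chi\in(0,1)$, and $z^0$ with $\lambda^0,s^0>0$.

While $F_\mu(z)\ne0$:

1. Solve (1).
2. Set $\alpha\leftarrow\eta\min\{1,\alpha_{\max}\}$, where $\alpha_{\max}=\sup\{\alpha:\lambda+\alpha\Delta\lambda\ge0,\ s+\alpha\Delta s\ge0\}$.
3. *(Capped version only.)* If necessary, reduce $\alpha$ to the largest value with $\lambda+\alpha\Delta\lambda\le2\lambda$ and $s+\alpha\Delta s\le2s$.
4. Halve $\alpha$ until $\|F_\mu(z+\alpha\Delta z)\|\le(1-\chi\alpha)\|F_\mu(z)\|$.
5. Set $z\leftarrow z+\alpha\Delta z$.

The norm is Euclidean. The version without step 3 is called *uncapped*.

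**Remark 1.** Without steps 3 and 4, this is the inner loop of [16], with the residuals defined as in Section 5 of that paper. There it is applied to the shifted data $f(x)-\nu(r_{\rm d}^0)^\top x$ and $g(x)-\nu r_{\rm p}^0$, with $\nu\in(0,1]$. The kernel function enters only through the exit test.

## 3. Theoretical properties of periodic step patterns

We look for runs in which the slacks, the step lengths and the squares of some coordinates decay geometrically, while the multipliers repeat every four steps. This section solves the limiting equations of such a run. As in performance estimation [7], we prescribe the iterates first and then solve for the problem data.

Fix $\gamma=1/4$. For a sequence $(u_j)_{j\in\mathbb Z}$, write $\delta u_j=u_{j+1}-u_j$. Call it *periodic* if $u_{j+4}=u_j$ and *decaying* if $u_{j+4}=\gamma u_j$. A periodic sequence is identified with $(u_1,\dots,u_4)$. Let $\mathcal V$ be the three-dimensional space of periodic sequences modulo constants. The four components of an element of $\mathcal V^4$ are called its *rows*.

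**Definition 1.** Let $\beta$ be a positive decaying sequence and $\mu>0$. A *track* is a pair of positive sequences, $\lambda$ periodic and $s$ decaying, with

$$s_j\,\delta\lambda_j+\lambda_j\,\delta s_j=\beta_j\mu. \tag{2}$$

Its *signature* is $(\delta s_1\,\lambda,\dots,\delta s_4\,\lambda)\in\mathcal V^4$.

**Definition 2.** A *mode* is a pair of positive sequences, $\omega$ periodic and $X$ decaying, with

$$X_{j+1}=(2-\omega_{j+1}/\omega_j)^2X_j. \tag{3}$$

Its *signature* is $(\kappa_1\omega,\dots,\kappa_4\omega)\in\mathcal V^4$, where $\kappa_j=X_j\,\delta\omega_j/\omega_j$. We denote by $\mathcal C$ the convex cone generated by the signatures of modes.

A track will describe one constraint, with $\beta$ as the rescaled step lengths. A mode will describe one variable, with $X$ as its rescaled square and $\omega$ as the curvature of the Lagrangian in that variable.

A positive periodic $\omega$ belongs to a mode exactly when

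$$\prod_{j=1}^4(2-\omega_{j+1}/\omega_j)^2=\gamma. \tag{4}$$

The sequence $X$ is then determined up to a positive factor, and the signature scales with that factor.

Define linear isomorphisms $D_j:\mathcal V\to\mathbb R^3$ by

$$D_j\phi=\big(\phi_j-\phi_{j-1},\ \ \phi_{j+1}+\phi_{j-1}-2\phi_j,\ \ \phi_{j+1}+\phi_{j+2}-2\phi_j\big).$$

**Lemma 1.** *If $D_j\phi^j>0$ for $j=1,\dots,4$, then $(\phi^1,\dots,\phi^4)\in\operatorname{int}\mathcal C$.*

*Proof*
Fix $j$, and fix $b>0$ with $b\ne4$. For small $h>0$, consider the two families

$$(\omega_{j-1},\omega_j,\omega_{j+1},\omega_{j+2})=(h,1,2-\zeta,b)\quad\text{and}\quad(1,1,2-\zeta,h).$$

Among the four numbers squared in (4), one is $\zeta$ and one is $2-1/h$. The other two have nonzero limits as $h,\zeta\to0$. By the intermediate value theorem, (4) holds for some positive $\zeta=O(h)$.

Normalize $X_j=1$, so that $\kappa_j=1-\zeta\to1$. From time $j+1$ until the next time at which $\omega=h$, inclusive, we have $X=O(h^2)$ and $\delta\omega/\omega=O(1/h)$. Hence $\kappa=O(h)$ at those times. In the first family this covers $j+1$, $j+2$ and $j+3$. In the second it covers $j+1$ and $j+2$, while $\kappa_{j+3}=0$.

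As $h\to0$, row $j$ of the signature therefore tends to $(0,1,2,b)$ or $(1,1,2,0)$, listed from time $j-1$, and the other rows tend to zero. The images of these limits under $D_j$ are $(1,0,b)$ and $(0,1,0)$. As $b$ varies, they generate a cone with closure $\mathbb R^3_+$.

Thus the open set described in the lemma lies in the closure of $\mathcal C$. Since $\mathcal C$ is convex, it lies in $\operatorname{int}\mathcal C$. □

From now on, let

$$H=(12,28,0,4),\qquad \ell=(54,0,28,27).$$

**Lemma 2.** *There is $M>0$ such that*

$$T:=\big(H,\ H+56\ell,\ H+2\ell,\ MH-58\ell\big)\in\operatorname{int}\mathcal C.$$

*Proof*
Consider

$$\omega=27\,\big((2-\zeta)(1+h/56),\ h,\ 1,\ 1+h/56\big),\qquad X_2=56h.$$

As before, (4) holds for some positive $\zeta=O(h)$. By (3), $X_1=O(h)$ and $X_3=56(1-2h)^2/h$. As $h\to0$ we obtain

$$\omega\to v:=(54,0,27,27),\qquad \kappa_1\to0,\qquad\kappa_2\to56,\qquad\kappa_3\to1.$$

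Let $K$ be the signature of this mode. The first three rows of $T-K$ have the following limits.

| $j$ | limit of row $j$ | image under $D_j$ |
|---|---|---|
| 1 | $H=(12,28,0,4)$ | $(8,8,4)$ |
| 2 | $H+56\ell-56v=(12,28,56,4)$ | $(16,12,4)$ |
| 3 | $H+2\ell-v=(66,28,29,31)$ | $(1,1,39)$ |

Fix $h$ so small that the images of the first three rows are positive. Since $D_4H=(4,4,32)$, the image of the fourth row is positive for large $M$. Lemma 1 gives $T-K\in\operatorname{int}\mathcal C$, and $K\in\mathcal C$. □

Fix such an $M$, and let $\beta$ be the decaying sequence with $(\beta_1,\dots,\beta_4)=(1,1,1,M)$.

**Lemma 3.**

1. *For small $\mu>0$ there is a track such that, as $\mu\to0$, its sequence $\lambda$ tends to $\ell$ and its signature tends to $(0,56\ell,2\ell,-58\ell)$.*
2. *Let $l\in\{1,\dots,4\}$ and let $\theta>0$ be small. For all $\epsilon>0$ small enough in terms of $\theta$, there is a track for $\mu=1$ with*
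$$\lambda_l=1,\qquad\lambda_{l+1}=\theta,\qquad\lambda_{l+2}=\epsilon\theta,\qquad\lambda_{l+3}=O(\theta).$$
*As $\epsilon\to0$, the number $\lambda_{l+3}$ and all the $s_j$ have finite positive limits.*

*Proof*

1. Set $\lambda_3=28$, $\lambda_4=27$, $s_3=56$ and $s_1=\mu^2$. Equation (2) for $j=3$ gives $s_4=58+\mu/28$, and for $j=4$ it gives $\lambda_1=54+O(\mu)$. The equations for $j=1,2$ read
$$\lambda_1s_2+s_1\lambda_2=2\lambda_1s_1+\mu,\qquad 28s_2+56\lambda_2=2\lambda_2s_2+\mu.$$
At $\mu=0$ they have the nonsingular solution $(s_2,\lambda_2)=(0,0)$. The implicit function theorem gives
$$s_2=\frac{\mu}{54}+O(\mu^2),\qquad\lambda_2=\frac{26}{54}\cdot\frac{\mu}{56}+O(\mu^2),$$
and both are positive. Since $(s_1,\dots,s_5)\to(0,0,56,58,0)$, the signature has the stated limit.

2. Set $s_l=1$. The equations for $j=l$ and $j=l+1$ give
$$s_{l+1}=2-\theta+\beta_l,\qquad s_{l+2}=(2-\epsilon)s_{l+1}+\beta_{l+1}/\theta.$$
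The remaining two equations are
$$s_{l+2}\lambda_{l+3}+\epsilon\theta s_{l+3}=2\epsilon\theta s_{l+2}+\beta_{l+2},\qquad(1-2\lambda_{l+3})s_{l+3}+\gamma\lambda_{l+3}=\beta_{l+3}.$$
At $\epsilon=0$ this system is triangular. It gives $0<\lambda_{l+3}\le\theta\beta_{l+2}/\beta_{l+1}$, and then $s_{l+3}>0$ for small $\theta$. This solution is nonsingular, so it persists for small $\epsilon$. □

Multiplying $s$ by $\mu$ turns a track from part 2 into a track for any $\mu>0$.

**Lemma 4.** *There is $\epsilon_0\in(0,1)$ such that for all $\epsilon\in(0,\epsilon_0)$ and $\mu>0$ the following objects exist:*

- *five tracks, collected into vectors $\bar\lambda^j,\bar s^j\in\mathbb R^5$;*
- *modes $(\omega_a,X_a)$, numbers $q_{0a}>0$ and positive vectors $q_a\in\mathbb R^5$, for $a=1,\dots,N$ with $N\le12$;*
- *a positive vector $r\in\mathbb R^5$, and a $5\times2$ matrix $A$ of rank two whose range contains a positive vector.*

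*For every $j$ they satisfy:*

1. *$\omega_{a,j}=q_{0a}+q_a^\top\bar\lambda^j$ for each $a$;*
2. *$A^\top\delta\bar\lambda^j=0$ and $\delta\bar s^j+\beta_jr-\sum_a\kappa_{a,j}q_a\in\operatorname{range}A$;*
3. *exactly one of the ten ratios $\bar\lambda_i^{j+1}/\bar\lambda_i^j$, $\bar s_i^{j+1}/\bar s_i^j$ equals $\epsilon$, and the others are larger.*

*Proof*
Multiplying $\mu$, $\bar s^j$, $X_a$ and $r$ by a common positive factor preserves all the assertions. It therefore suffices to treat one value of $\mu$.

By Lemma 2, there is a finite list of modes whose signatures generate a cone containing a neighborhood of $T$. Fix this list. Take the four tracks of Lemma 3(2), for $l=1,\dots,4$, followed by the track of Lemma 3(1). We choose $\theta$, then $\mu$, then $\epsilon_0$.

*Choice of $\theta$.* The first four rows of the $5\times4$ matrix $P=[\bar\lambda^1\cdots\bar\lambda^4]$ form $I+O(\theta)$. Its fifth row is bounded for small $\mu$. Hence any fixed positive vector in $\mathbb R^4$ equals $P^\top q$ with $q>0$ when $\theta$ is small: fix a small $q_5>0$ and solve for $q_1,\dots,q_4$.

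We apply this to $\omega_a-q_{0a}e$ for each listed mode, with $q_{0a}=\frac12\min_j\omega_{a,j}$, and also to $H+e$ and to $e$. This gives assertion 1, together with positive vectors $r$ and $w$ satisfying

$$P^\top r=H+e,\qquad P^\top w=e.$$

*Choice of $\mu$.* With $\theta$ fixed, the first four tracks have signatures of size $O(\mu)$, uniformly for small $\epsilon$. By Lemma 3(1), the sum of the five signatures and of $(\beta_1H,\dots,\beta_4H)$ tends to $T$ as $\mu\to0$. Fix $\mu$ so small that this sum lies in the neighborhood above.

The space $\mathcal V^4$ has dimension twelve. By Carathéodory's theorem, and after rescaling the $X_a$, the sum equals the sum of the signatures of at most twelve listed modes. Row $j$ of this identity says that

$$l\longmapsto(\bar\lambda^l)^\top\Big(\delta\bar s^j+\beta_jr-\sum_a\kappa_{a,j}q_a\Big)$$

is constant. This holds for $j=1,\dots,4$, and hence for all $j$.

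The differences $\bar\lambda^l-\bar\lambda^{l'}$ span a three-dimensional space. Let the columns of $A$ be a basis of its orthogonal complement, which contains $w$. Assertion 2 follows.

*Choice of $\epsilon_0$.* At step $j$, the track with $l\equiv j-1\pmod 4$ has multiplier ratio $\epsilon$. The other nine ratios stay bounded away from zero as $\epsilon\to0$. This gives assertion 3. □

The next lemma will turn the limiting pattern into an exact run. It is an instance of the Lyapunov–Perron method, and it does not require the pattern to be stable.

**Lemma 5.** *Let $\Phi(Z,\rho)$ be smooth near $(Z^*,0)$, with $\Phi(Z^*,0)=Z^*$. There are $C>0$ and $\vartheta<1$ such that, for every small $\rho>0$, some sequence satisfies*

$$Z_{k+1}=\Phi(Z_k,\gamma^k\rho),\qquad\|Z_k-Z^*\|\le C\rho\,\vartheta^k\qquad(k\ge0).$$

*Proof*
Let $G=\partial_Z\Phi(Z^*,0)$. Choose $\vartheta\in(\gamma,1)$ different from the modulus of every eigenvalue of $G$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues inside and outside the circle of radius $\vartheta$. On sequences with norm $\sup_k\vartheta^{-k}\|h_k\|$, the operator

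$$(\mathcal Rh)_k=\sum_{i<k}G^{k-1-i}\Pi_-h_i-\sum_{i\ge k}G^{k-1-i}\Pi_+h_i$$

is bounded and satisfies $(\mathcal Rh)_{k+1}-G(\mathcal Rh)_k=h_k$.

For a sequence $Y$, put

$$h_k(Y)=\Phi(Z^*+Y_k,\gamma^k\rho)-Z^*-GY_k.$$

Then $h(0)$ has norm $O(\rho)$. For fixed $C$, the map $h$ has Lipschitz constant $O(\rho)$ on the ball of radius $C\rho$. For a suitable $C$ and small $\rho$, the map $Y\mapsto\mathcal Rh(Y)$ is therefore a contraction of this ball. Its fixed point gives $Z_k=Z^*+Y_k$. □

## 4. Analysis of convergence

### 4.1. Jamming of the uncapped method

**Theorem 1.** *There is $\eta_0<1$ with the following property. For all $\eta\in(\eta_0,1)$, $\mu>0$ and $\chi\in(0,1)$, there is a convex QCQP with five constraints, at most fifteen variables, a strongly convex objective and a strictly feasible point, and there is a starting point from which the uncapped Algorithm 1 behaves as follows.*

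1. *Step 4 accepts the first trial step at every iteration.*
2. *The iterates are bounded and $\sum_k\alpha_k<\infty$.*
3. *$s^k\to0$ and $x^k\to x^\infty$, where $g_i(x^\infty)>0$ for every $i$.*

*Proof*
Put $\eta_0=1-\epsilon_0$ and apply Lemma 4 with $\epsilon=1-\eta$.

**Step 1: The problem.** Let $x=(\xi,y,p)\in\mathbb R^N\times\mathbb R^2\times\mathbb R$ and

$$f(x)=\tfrac12\sum_aq_{0a}\xi_a^2+\tfrac12\|y\|^2+c^\top y+\tfrac12p^2,\qquad g(x)=\tfrac12\sum_a\xi_a^2q_a+Ay+d.$$

The vectors $c$ and $d$ are chosen in Step 3. The objective is strongly convex and the constraints are convex. Since the range of $A$ contains a positive vector, (A2) holds for every $d$.

**Step 2: The rescaled iteration.** For now we omit step 4 of the algorithm. Suppose that $y+c+A^\top\lambda=0$. This equation is linear and is preserved by the iteration. With $\omega_a=q_{0a}+q_a^\top\lambda$, the first equation of (1) gives

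$$\Delta\xi_a=-\xi_a\big(1+q_a^\top\Delta\lambda/\omega_a\big),\qquad\Delta y=-A^\top\Delta\lambda,\qquad\Delta p=-p.$$

Introduce a scale $\rho>0$ and write

$$s=\rho\tilde s,\qquad\xi_a^2=\rho X_a,\qquad u=\rho\,\Delta\lambda,\qquad\alpha=\rho\tilde\alpha.$$

With $\tilde S=\operatorname{diag}(\tilde s)$, the third equation of (1) becomes

$$\Delta s=\Lambda^{-1}(\mu e-\tilde Su)-\rho\tilde s.$$

The remaining equations become

$$Bu-A\Delta y=r_{\rm p}+\mu\Lambda^{-1}e-\rho\Big(\tilde s+\sum_aX_aq_a\Big),\qquad A^\top u+\rho\,\Delta y=0, \tag{5}$$

where

$$B=\Lambda^{-1}\tilde S+\sum_a\frac{X_a}{\omega_a}q_aq_a^\top\succ0.$$

Since $A$ has full column rank, (5) is nonsingular also at $\rho=0$.

When $\alpha_{\max}<1$, the number $\tilde\alpha$ is $\eta$ divided by the largest of the ten numbers $-u_i/\lambda_i$ and $-\Delta s_i/\tilde s_i$. Put $\pi_a=\tilde\alpha(\rho+q_a^\top u/\omega_a)$. The state $Z=(\lambda,\tilde s,X,r_{\rm p})$ is then updated by

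$$\begin{aligned}\lambda^+&=\lambda+\tilde\alpha u,&\tilde s^+&=\tilde s+\tilde\alpha\,\Delta s,\\ X_a^+&=(1-\pi_a)^2X_a,&r_{\rm p}^+&=(1-\rho\tilde\alpha)r_{\rm p}+\tfrac\rho2\sum_a\pi_a^2X_aq_a.\end{aligned} \tag{6}$$

These formulas do not involve $c$, $d$ or $p$.

**Step 3: An exact orbit.** Let $\bar Z^j=(\bar\lambda^j,\bar s^j,(X_{a,j})_a,r)$. Consider $Z=\bar Z^j$ and $\rho=0$. By (2) and assertions 1 and 2 of Lemma 4, the solution of (5) has $u=\delta\bar\lambda^j/\beta_j$, and then $\Delta s=\delta\bar s^j/\beta_j$. By assertion 3, $\tilde\alpha=\beta_j$, and the maximum defining $\tilde\alpha$ is attained by exactly one of the ten numbers. Together with (3), this shows that the map (6) is smooth near $(\bar Z^j,0)$ and sends this point to $\bar Z^{j+1}$.

Let $\Phi(Z,\rho)$ perform four steps of (6) and then divide $\tilde s$ and $X$ by $\gamma$. This division amounts to replacing the scale $\rho$ by $\gamma\rho$. The map $\Phi$ is smooth near $(\bar Z^1,0)$, and $\Phi(\bar Z^1,0)=\bar Z^1$.

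Lemma 5 now provides an orbit that converges to the pattern. Take $\rho$ so small that all its states are positive and $\alpha_{\max}\le1/2$ throughout. Let $(\lambda^0,\tilde s^0,X^0,r_{\rm p}^0)$ be its first state, and set

$$s^0=\rho\tilde s^0,\qquad\xi_a^0=\sqrt{\rho X_a^0},\qquad y^0=0,\qquad c=-A^\top\lambda^0.$$

Choose $d$ so that $g(x^0)+s^0=r_{\rm p}^0$. For any $p^0$, the iteration on the resulting problem follows this orbit.

**Step 4: The limit.** The scale at iteration $k$ is $\rho_k=\gamma^{\lfloor k/4\rfloor}\rho$, and $\alpha_k/\rho_k$ lies between two positive constants. Hence $\sum_k\alpha_k<\infty$, $s^k\to0$ and $\xi^k\to0$.

The multipliers approach the cycle $\bar\lambda^j$. Since $A^\top\bar\lambda^j$ does not depend on $j$, the vector $y^k=-c-A^\top\lambda^k$ converges. So does $p^k=p^0\prod_{i<k}(1-\alpha_i)$, and the infinite product is positive. Finally,

$$g(x^k)=r_{\rm p}^k-s^k\to r>0.$$

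**Step 5: The Armijo test.** Write $F_\mu(z^{k+1})=(1-\alpha_k)F_\mu(z^k)+R^k$. The $\xi$-components of $F_\mu(z^k)$ and of $R^k$ are $O(\sqrt{\rho_k})$. The $y$- and $p$-components of $R^k$ vanish. In the remaining components, $R^k$ is $O(\rho_k)$ and $F_\mu(z^k)$ is bounded. Therefore

$$\|F_\mu(z^{k+1})\|^2\le(1-\alpha_k)^2\|F_\mu(z^k)\|^2+C\alpha_k,$$

with $C$ independent of $p^0$.

Since $\alpha_k\le1/2$, we have $(1-\chi\alpha_k)^2-(1-\alpha_k)^2\ge(1-\chi)\alpha_k$. Moreover $\|F_\mu(z^k)\|\ge|p^k|$. Choose $p^0$ so large that $(1-\chi)|p^k|^2\ge C$ for all $k$. Then step 4 accepts every trial step, and the algorithm produces the orbit constructed above. □

**Remark 2.** The same run occurs without a line search, and with the rule $\alpha=\min\{1,\eta\alpha_{\max}\}$. Since $t_i\to0$, every kernel-based proximity measure tends to infinity. Thus the inner loop of [16] need not terminate when it is entered at an arbitrary positive point. We do not claim that the outer loop of [16] generates our starting point.

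**Remark 3.** The threshold $\eta_0$ does not depend on $\mu$, so the choice $\eta=\max\{0.99,1-\mu\}$ of [18] is covered for all small $\mu$. The solver of [18] has other safeguards, including a filter and a restoration phase, and Theorem 1 does not apply to it.

**Remark 4.** Jamming also occurs if $\mu$ is reset to $\sigma\lambda^\top s/m$ at every iteration, for any fixed $\sigma\in(0,1)$. Add the sixth constraint $-1\le0$ with $s_6=1$, so that $\Delta s_6=0$ and $\Delta\lambda_6=\mu-\lambda_6$. Include $\lambda_6$ in the state, with the value $6\mu/\sigma$ in the pattern. The barrier parameter is then a smooth function of $(Z,\rho)$. The new multiplier is constant at $\rho=0$ and never limits the step, so the proof is unchanged.

### 4.2. Global convergence of the capped method

The pattern of Section 3 contains steps in which a multiplier grows by a large factor. The following inequality explains why forbidding such steps is enough.

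**Lemma 6.** *Let $\alpha,t,\mu>0$, and let $U,V\in[-\eta,1]$ satisfy $U+V=\alpha(\mu/t-1)$. Then*

$$\mu\log\big[(1+U)(1+V)\big]-\frac{2tUV}{\alpha}\ge-\alpha\Big(\frac{\mu}{(1-\eta)^2}+\frac t2\Big).$$

*Proof*
Put $D=U+V+\alpha=\alpha\mu/t>0$. After division by $\mu$, the left-hand side is

$$\log(1+U)+\log(1+V)-2UV/D.$$

We use $\log(1+a)\ge a/2$ on $[0,1]$ and $\log(1-a)\ge-a/(1-a)$ on $[0,1)$. By symmetry there are three cases.

1. If $U,V\ge0$, then $2UV/D\le(U+V)/2$, so the expression is nonnegative.
2. If $U,V<0$, then $|U|+|V|<\alpha$. The logarithms sum to at least $-\alpha/(1-\eta)$, and $2UV/D\le\alpha t/(2\mu)$.
3. Let $U\ge0$ and $V=-a<0$. If $a\le\alpha/(1-\eta)$, the only negative term is $\log(1-a)\ge-\alpha/(1-\eta)^2$. Otherwise,
$$2U(1-a)-(U-a)=U(1-a)+(1-U)a\ge(1-\eta)a>\alpha.$$
Thus $2U(1-a)\ge D$, and $2Ua/D\ge a/(1-a)\ge-\log(1-a)$. The expression is again nonnegative. □

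We may assume below that the algorithm does not stop at an exact zero. By step 4, the quantities $r_{\rm d}$, $r_{\rm p}$ and $t_i$ are bounded along every run. Write $(\delta x,\delta\lambda,\delta s)=\alpha\Delta z$ and

$$r_{\rm p}^+=(1-\alpha)r_{\rm p}+R_{\rm p},\qquad r_{\rm d}^+=(1-\alpha)r_{\rm d}+R_{\rm d}.$$

Convexity gives $R_{\rm p}=g(x+\delta x)-g(x)-J\delta x\ge0$. Consequently

$$r_{\rm p}^k\ge\nu_kr_{\rm p}^0,\qquad\nu_k=\prod_{i<k}(1-\alpha_i). \tag{7}$$

**Lemma 7.** *Assume (A1). If the iterates of the capped Algorithm 1 are bounded, then $\sum_k\alpha_k=\infty$.*

*Proof*
Let $C$ denote constants independent of the iteration, and write $\|h\|_W^2=h^\top Wh$. Consider the bounded quantity

$$E=r_{\rm p}^\top\lambda-r_{\rm d}^\top x.$$

The first two equations of (1) give

$$r_{\rm p}^\top\delta\lambda-r_{\rm d}^\top\delta x=\frac{\|\delta x\|_W^2-\delta\lambda^\top\delta s}{\alpha}.$$

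Since $R_{\rm p}^\top\lambda^+\ge0$ and the iterates are bounded, it follows that

$$E^+-E\ge\frac{\|\delta x\|_W^2-\delta\lambda^\top\delta s}{\alpha}-|R_{\rm d}^\top x^+|-C\alpha. \tag{8}$$

Now $R_{\rm d}=\nabla_x\mathcal L(x^+,\lambda^+)-\nabla_x\mathcal L(x,\lambda^+)-W\delta x$. In case (a) of (A1), this gives $\|R_{\rm d}\|\le C\|\delta x\|\le C\|\delta x\|_W$. In case (b), $R_{\rm d}=\sum_i\delta\lambda_iQ_i\delta x$ with $|\delta\lambda_i|\le\lambda_i$, so $|R_{\rm d}^\top x^+|\le\|\delta x\|_W\|x^+\|_W$. In both cases,

$$|R_{\rm d}^\top x^+|\le C\|\delta x\|_W\le\frac{\|\delta x\|_W^2}{\alpha}+\frac{C^2}{4}\alpha.$$

Hence (8) yields $E^+-E\ge-\delta\lambda^\top\delta s/\alpha-C\alpha$.

Define

$$\Psi=\mu\sum_{i=1}^m\log t_i+2E.$$

By (1) and steps 2 and 3, Lemma 6 applies to $U=\delta\lambda_i/\lambda_i$, $V=\delta s_i/s_i$ and $t=t_i$. Summing over $i$ gives

$$\Psi^+\ge\Psi-C\alpha.$$

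Suppose that $\sum_k\alpha_k<\infty$. Then $\Psi$ is bounded below. Since $E$ and the $t_i$ are bounded, every $t_i$ is bounded away from zero, and so are all $\lambda_i$ and $s_i$.

The iterates therefore lie in a compact set on which the Jacobian of $F_\mu$ is invertible. On this set $\|\Delta z\|\le C\|F_\mu\|$, so the trial steps are bounded below. By uniform continuity of the Jacobian, step 4 accepts every $\alpha$ below a fixed positive number. Thus $\inf_k\alpha_k>0$, a contradiction. □

**Theorem 2.** *Assume (A1). Run the capped Algorithm 1 with any $\mu>0$ and $\eta,\chi\in(0,1)$, from any point with $\lambda^0,s^0>0$.*

1. *If (A2) holds, the iterates converge to the central point.*
2. *Suppose that (P) is infeasible, (A3) holds and $r_{\rm p}^0>0$. Then the multipliers are unbounded. Every accumulation point $(\hat x,\hat\lambda)$ of $(x^k,\lambda^k/\|\lambda^k\|_1)$ along a subsequence with $\|\lambda^k\|_1\to\infty$ satisfies*
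$$\min_x\hat\lambda^\top g(x)=\hat\lambda^\top g(\hat x)>0,$$
*and $\hat x$ minimizes the weighted violation $\sum_i\hat\lambda_i\max\{g_i(x),0\}$.*

*Proof*

1. We first bound the iterates by a standard comparison with a strictly feasible point (see, for example, [10]). Let
$$\tilde x^k=\nu_kx^0+(1-\nu_k)\tilde x,\qquad\varsigma=\min_i\min\{s_i^0,-g_i(\tilde x)\}>0.$$
Convexity and (7) give $g(\tilde x^k)\le r_{\rm p}^k-\varsigma e$. Insert this bound and $g(x^k)=r_{\rm p}^k-s^k$ into
$$\mathcal L(\tilde x^k,\lambda^k)\ge\mathcal L(x^k,\lambda^k)+(r_{\rm d}^k)^\top(\tilde x^k-x^k).$$
We obtain
$$\varsigma\|\lambda^k\|_1+f(x^k)-(r_{\rm d}^k)^\top x^k\le f(\tilde x^k)-(r_{\rm d}^k)^\top\tilde x^k+(\lambda^k)^\top s^k\le C.$$
In case (a) of (A1), strong convexity now bounds $x^k$ and $\lambda^k$. In case (b), $g(x^k)\le r_{\rm p}^k$ and (A3) bound $x^k$, and the last inequality bounds $\lambda^k$. The slacks $s^k=r_{\rm p}^k-g(x^k)$ are bounded as well.

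   By Lemma 7 and step 4, $F_\mu(z^k)\to0$. Every accumulation point is therefore the central point, which is unique.

2. By (A3), the sequences $x^k$ and $s^k$ are bounded. If $\sum_k\alpha_k=\infty$, then $r_{\rm p}^k\to0$, and any accumulation point of $x^k$ would be feasible. Hence $\sum_k\alpha_k<\infty$, and Lemma 7 shows that $\lambda^k$ is unbounded. Since $\alpha_k\le\eta$, we also have $\nu_\infty:=\lim_k\nu_k>0$.

   Divide the bounded vector $r_{\rm d}^k$ by $\|\lambda^k\|_1$ and pass to the limit. This gives $\sum_i\hat\lambda_i\nabla g_i(\hat x)=0$, so $\hat x$ minimizes $\hat\lambda^\top g$.

   If $\hat\lambda_i>0$, then $s_i^k=t_i^k/\lambda_i^k\to0$ along the subsequence. By (7), $g_i(\hat x)\ge\nu_\infty r_{{\rm p},i}^0>0$. Therefore, for every $x$,
$$\sum_i\hat\lambda_i\max\{g_i(x),0\}\ge\hat\lambda^\top g(x)\ge\hat\lambda^\top g(\hat x)=\sum_i\hat\lambda_i\max\{g_i(\hat x),0\}>0.$$

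□

**Remark 5.** Part 1 applies to the problems of Theorem 1, so the cap alone separates jamming from convergence on them. It also applies to the shifted problems of Remark 1. These inherit (A1), and $\nu x^0+(1-\nu)\tilde x$ is strictly feasible for them. Thus, under (A1) and (A2), adding steps 3 and 4 makes every inner loop of [16] terminate, for any kernel function.

## 5. An example for the feasible variant

Algorithm 11.2 of [4] keeps $s=-g(x)>0$ and uses the direction (1) with $\mu=\sigma\lambda^\top s/m$, where $\sigma\in(0,1)$. Its first trial step is $0.99$ times the largest step in $[0,1]$ that keeps $\lambda\ge0$. The step is multiplied by $b\in(0,1)$ until $g(x^+)<0$, and then until an Armijo test on the residual norm holds. This variant fails for a more elementary reason.

**Proposition 1.** *Consider*

$$\min\ x_1+x_2\quad\text{subject to}\quad\tfrac12(\|x\|^2-1)\le0.$$

*For all $\sigma,b,\chi\in(0,1)$ there is a nonempty open set of starting points from which this algorithm converges to a nonoptimal boundary point.*

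*Proof*
At $x=(-1,0)$, $\lambda=1$ and $s=0$, system (1) is nonsingular. There $r_{\rm d}=(0,1)$, $\Delta x=(0,-1)$ and $\Delta\lambda=0$. In a small neighborhood of this point the direction is bounded, $\|\Delta x\|\ge1/2$, $\|r_{\rm d}\|\ge1/2$, and the first trial step is $0.99$. The third equation of (1) gives $\Delta s=O(s)$.

The slack after a step of length $\alpha$ is

$$s+\alpha\Delta s-\tfrac12\alpha^2\|\Delta x\|^2.$$

Its positive root is $\alpha^*=(1+O(\sqrt s))\sqrt{2s}/\|\Delta x\|$. For small $s$, backtracking reaches a feasible point at some $\alpha\in[b\alpha^*,\alpha^*)$. The new residual is $(1-\alpha)F_\mu+O(\alpha^2)$, so the Armijo test accepts this step. Hence

$$s^+\le(1-b^2+O(\sqrt s))s\le(1-b^2/2)s,\qquad\alpha=O(\sqrt s).$$

While the iterates remain in the neighborhood, their total displacement is therefore $O(\sqrt{s^0})$. If the strictly feasible starting point is close enough to $((-1,0),1)$, they never leave it, and $x^k$ converges to a boundary point near $(-1,0)$. The minimizer is $-(1,1)/\sqrt2$. □

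Here the barrier parameter collapses together with the slack. In Theorem 1 it stays fixed, and the failure comes from the interaction between the multipliers and the curvature of the constraints.

## 6. Conclusion

Convexity, strict feasibility, bounded iterates and sufficient decrease of the *KKT* residual do not prevent the infeasible primal–dual Newton method from jamming when the step fraction is close to one. Under (A1), bounding the growth of the slacks and multipliers by a factor of two does prevent it, for every step fraction. The capped method converges on strictly feasible problems and, under the hypotheses of Theorem 2, certifies infeasibility on infeasible ones.

Three questions remain open. We do not know whether the uncapped method can jam for a prescribed fraction such as $\eta=0.99$. We do not know whether it can jam from an open set of starting points. Finally, Theorem 2 gives no iteration bound.
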